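# Optimal Detection of Recurring Covariate Shift from High-Confidence Two-Sample Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

A deployed model may meet the same covariate shift many times. A detector should raise its alarm soon after each onset and lower it soon after each end. We characterize the best total delay for this task, for every class of shifts. Suppose a shift occurs $K$ times among $T$ independent examples, and the alarm must clear within $w$ steps. We prove that total delay $n$ is achievable exactly when one offline two-sample test detects the shift from $n$ target examples at significance level $T^{-(K+n/w)}$.

The equivalence holds up to constant factors in $n$, $w$, and the size of the stored source set. It assumes that this set has between $T$ and $\mathrm{poly}(T)$ examples, that $K\le n\le T^{1-c}$ and $Kw\le T/2$, and that the per-step false positive rate is polynomially small in $T$. For rates up to 1%, it holds up to factors of $\log T$.

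Our detector is never told when a shift occurred. It weights classifiers trained on candidate pieces of the past, and updates the weights only when it stays silent. For high-dimensional mean shifts, its total delay grows as $\sqrt K$ over a range where detectors that see only a sliding window pay $K$. It takes exponential time in general. Under the bipartite planted clique hypothesis, polynomial-time detectors must lose nearly all of this gain for some parameters.

## 1. Introduction

Covariate shift often comes and goes. A camera meets fog on many mornings, and each episode ends. A useful detector must report at every step whether the recent inputs are shifted.

Jang et al. (2022) proposed such a detector. It trains one source-target classifier online, scores each example before training on it, and tests the accuracy over a sliding window. The window forgets old examples, so the alarm clears after a shift ends. The classifier retains what it learned, so it may recognize the shift when it returns. Their experiments include repeated shifts, and show that a longer window gives steadier detection but slower recovery. Their false negative bound assumes that the classifier is already accurate, so it does not say how much is gained by remembering.

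We ask how small the total delay can be. Two obstacles make this different from detecting a single change. First, the detector receives no labels saying which past steps were shifted. Each occurrence may be too short to detect alone, so the detector may have to learn from shifts it never noticed. Second, past evidence cannot justify a present alarm, because the shift may have ended.

We show that the answer is determined by an offline quantity. Let $n^*(\delta)$ be the number of target examples needed to test for the shift at significance level $\delta$. Under the conditions of Theorem 4.5, the optimal total delay over $K$ occurrences, with recovery time $w$, is the smallest $n$ such that

$$n^*\big(T^{-(K+n/w)}\big)\le n ,$$

up to constant factors in $n$, $w$, and the source set size. Thus $K$ detections cost as much as one detection at $K$ times the confidence exponent. In high dimension, this can be far less than $K$ separate detections.

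For example, consider a mean shift of size $\epsilon\le1$ in $d$ independent bounded coordinates. Under the conditions of Theorem 5.1, which include $w\gtrsim\epsilon^{-2}\log T$, the optimal total delay is of order

$$D^*=\frac{K\log T}{\epsilon^2}+\frac{\sqrt{Kd\log T}}{\epsilon^2}+\frac{d\log T}{w\,\epsilon^4}.\tag{1}$$

The first term is the cost when the shift is known. The second is the cost of learning it, shared across occurrences. The third is the cost of recovering quickly. A detector that sees only the source set and its current window pays order $K\sqrt{d\log T}/\epsilon^2$ (Appendix B.1).

**Contributions.** We formulate recurring shift detection and give an algorithm that learns from unlabeled history (Section 3). We prove that offline tests, learned classifiers, and sequential detectors can be converted into one another, which gives the characterization above (Section 4). We then derive (1), allowing the intensity of the shift to vary over time, and prove a conditional lower bound for polynomial-time detectors (Section 5).

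**Statistical vs. computational efficiency.** Our detector is a reduction that establishes what is statistically possible, and we report no experiments. In general it maintains exponentially many classifiers. Section 5.3 gives evidence that superpolynomial time is necessary. For a single occurrence, polynomially many classifiers suffice (Appendix B.2).

## 2. Related Work

**Classifier tests.** Lopez-Paz & Oquab (2017) and Kim et al. (2021) study classifier accuracy as a two-sample statistic. Gerber et al. (2023) prove that it is minimax optimal or nearly so for several specific classes. Gerber & Polyanskiy (2024) determine the tradeoff between labeled training examples and test examples in likelihood-free testing. The product form of the last term in (1) is the sequential counterpart of their tradeoff. Our characterization covers arbitrary classes, and our detector must find its own training data.

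**High-confidence testing.** Diakonikolas et al. (2018; 2021) show that the cost of testing discrete distributions can grow as a fractional power of $\log(1/\delta)$. We show that this dependence governs recurring shifts. Our conversion of a test into a classifier uses the Doob martingale of the test. This device is related to the hybrid argument of Yao (1982), and Koning & van Meer (2025) use it to make tests sequential. We apply it to a random relabeling of the pooled sample, which avoids knowing the source distribution.

**Change point detection.** Delay guarantees for a single change go back to Lorden (1971). Recent work covers high-dimensional means (Chen et al., 2022), nonparametric e-detectors (Shin et al., 2024), and conformal martingales (Bhattacharyya & Ramdas, 2026; Liu et al., 2026). Shekhar & Ramdas (2024) construct sequential two-sample tests from online predictors. Applying a single-change guarantee to each occurrence gives a total delay linear in $K$.

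**Recurring environments.** Bousquet & Warmuth (2002) show how a predictor that observes its losses can benefit when a few experts recur. Gafni et al. (2026) study data reuse when estimating a real-valued mean that returns to earlier values. Our update adapts the promotion step of Winnow (Littlestone, 1988) and the use of sleeping experts (Freund et al., 1997) to a detector that never learns whether it was right. We know of no earlier characterization of total detection delay for general classes of recurring shifts.

**Computational barriers.** Our hardness reduction follows the planted clique reductions of Ma & Wu (2015) and the rejection kernels of Brennan et al. (2018).

## 3. Recurring Covariate Shift Detection

### 3.1. Problem Formulation

Let $\mathcal X$ be the covariate space and $S$ an unknown source distribution. The detector stores $m$ i.i.d. examples from $S$. At steps $t=1,\dots,T$, it observes examples $x_t\sim P_t$, independent of each other and of the stored set. It outputs an alarm $f_t\in\{0,1\}$ based on the stored set, $x_1,\dots,x_t$, and random coins. Step $t$ is *clean* if $P_t=S$.

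**False positives.** A detector is *$(w,\alpha)$-valid* if $\mathbb P[f_t=1]\le\alpha$ whenever steps $\max\{1,t-w+1\},\dots,t$ are all clean. This must hold for every $S$ and every sequence $(P_t)$. We call $w$ the *recovery time*. Jang et al. (2022) define absence of shift through the average distribution in the window, whereas we ask that each step in the window be clean.

**Delay.** For a set of steps $I$, define

$$\mathrm{delay}(I)=\big|\{t\in I:\mathbb P[f_t=1]<0.8\}\big|.$$

The 80% detection rate is the criterion used in the experiments of Jang et al. (2022). A *class of shifts* is any set $\mathcal A$ of pairs $(S,Q)$. A detector *has delay at most $n$ on $(\mathcal A,K)$* if $\mathrm{delay}(I)\le n$ whenever $(S,Q)\in\mathcal A$, the set $I$ is a union of at most $K$ intervals, and $P_t=Q$ on $I$. The distributions outside $I$ are arbitrary, so they may include other shifts.

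**Offline tests.** An *$(n,m,\delta)$-test for $\mathcal A$* is a possibly randomized test on $n$ i.i.d. target examples and $m$ i.i.d. source examples. It rejects with probability at most $\delta$ whenever the two distributions are equal, whatever that distribution is. It rejects with probability at least $0.8$ for every $(S,Q)\in\mathcal A$.

Throughout, we fix $c\in(0,1/2]$. Constants $C$ depend only on $c$ and may change between statements, and $T$ exceeds a constant depending only on $c$. Logarithms are natural, and all maps are measurable.

### 3.2. Algorithm Overview

The algorithm classifies blocks of consecutive examples. An *$(n,L)$-learner* receives source examples, at most $n$ target examples, and random coins. It returns a set $G\subseteq\mathcal X^L$ of blocks that it regards as shifted.

Let $\mathcal Q$ be a set of distributions. The learner *$\eta$-succeeds on $(S,\mathcal Q)$* if the following holds whenever its target examples are independent with laws in $\mathcal Q$. With probability at least $1/4$,

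$$S^L(G)\le\eta\quad\text{and}\quad P(G)\ge\tfrac12\ \text{ for every product }P\text{ of }L\text{ members of }\mathcal Q.$$

For a fixed shift, $\mathcal Q=\{Q\}$. Larger sets allow the shift to vary gradually.

If the shifted steps were labeled, we could train on $\kappa=\lceil n/L\rceil$ shifted blocks and classify all later blocks. Without labels, there are up to $T^\kappa$ candidate training sets. We call each candidate an *expert*. A union bound over experts would require a false positive rate of $T^{-\kappa}$ per decision, which would cancel the benefit of short blocks.

Instead, the algorithm pays for this search once. Every expert starts with weight about $T^{-\kappa}$, and an alarm requires weight $T^{-2}$. When the detector stays silent, each expert that called the window shifted has its weight multiplied by $T$. Silence means that these experts had little weight, so the total weight barely grows. Meanwhile, a good expert can be overruled at most $\kappa$ times.

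### 3.3. Algorithm Details

Assume $m\ge T$, and split the stored set into parts $Z_0,\dots,Z_{12}$ of size $\lfloor m/13\rfloor$. The input is a *library* of at most $T^{1/c}$ learners. Each has $1\le n,L\le T^{1-c}$ and uses at most $\lfloor m/13\rfloor$ source examples. Set

$$\eta=T^{-c/2},\qquad b=\lceil 8/c^2\rceil,\qquad a=4b.$$

We run Algorithm 1 separately for each learner with $2aL\le w$, and raise the alarm if any copy does. Each copy divides time into consecutive *blocks* of $L$ steps and consecutive *windows* of $a$ blocks.

---

**Algorithm 1** Detection with silent updates, for one $(n,L)$-learner

**Input:** the learner and the parts $Z_0,\dots,Z_{12}$
Set $\kappa=\lceil n/L\rceil$, and start with the alarm off
Give weight $T^{-\kappa}/12$ to each expert $(i,A)$, where $1\le i\le12$ and $A$ is a set of $\kappa$ blocks
**for** each window **do**
 Train and calibrate the experts whose blocks all precede this window ▷ Step 1
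 After the window ends, let $\Phi$ be the total weight of the experts that fire ▷ Step 2
 Set the alarm to $\mathbb 1(\Phi\ge T^{-2})$ until the next window ends
 **if** $\Phi<T^{-2}$ **then** multiply the weight of each firing expert by $T$ ▷ Step 3
**end for**

---

**Step 1. Training and calibration.** Expert $e=(i,A)$ runs the learner on $Z_i$ and the examples in $A$ to obtain a set $G_e$. It uses a random seed attached to $i$, and the twelve seeds are independent. Split $Z_0$ into $B=\lfloor|Z_0|/L\rfloor$ blocks. The expert is *admitted* if at most $2\eta B$ of them lie in $G_e$.

**Step 2. Detection.** An admitted expert whose training blocks precede the window *fires* if at least $b$ of the window's $a$ blocks lie in $G_e$. The window *triggers* if $\Phi\ge T^{-2}$.

**Step 3. Silent update.** Weights change only after a window that does not trigger. As in Jang et al. (2022), each window is scored before it is used for learning.

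## 4. Theoretical Guarantees

Our first result turns an offline test at level $T^{-k}$ into a classifier for blocks about $k$ times shorter than the test's sample. The difficulty is that the evidence might be concentrated in a few blocks. In a test valid for every source distribution, however, one example contributes only $O(\log T)$ evidence. This lets us spread the evidence across blocks (see Appendix A.1).

**Lemma 4.1.** *Let $T\le m\le T^{1/c}$, $n\le T^{1-c}$, and $1\le k\le2n$. Suppose $\mathcal A$ has an $(n,m,T^{-k})$-test. Then there is a $(Cn,L)$-learner with $L\le Cn/k$ that uses at most $Cm$ source examples and $(10/T)$-succeeds on $(S,\{Q\})$ for every $(S,Q)\in\mathcal A$.*

The next two results concern the algorithm under the assumptions of Section 3.3. Validity requires nothing about the quality of the learners, and it holds uniformly over the horizon (see Appendix A.2).

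**Theorem 4.2** (Bound on false positives). *For every $S$ and every sequence $(P_t)$, with probability at least $1-T^{-1/c}$, the algorithm raises no alarm at any step whose last $w$ steps are clean. In particular, it is $(w,T^{-1/c})$-valid.*

The delay is the cost of training once, plus a constant number of blocks per occurrence (see Appendix A.3).

**Theorem 4.3** (Bound on delay). *Suppose the library contains an $(n,L)$-learner with $2aL\le w$ that $\eta$-succeeds on $(S,\mathcal Q)$. If $I$ is a union of at most $K\ge1$ intervals and $P_t\in\mathcal Q$ for all $t\in I$, then*

$$\mathrm{delay}(I)\le C(n+KL).$$

This bound holds for every such $\mathcal Q$ and $I$ in the same stream. Each kind of shift is therefore charged only for its own occurrences.

Conversely, every fast detector contains a learner (see Appendix A.4).

**Lemma 4.4.** *Let $m\ge T$, $1\le K\le n\le T^{1-c}$, $Kw\le T/2$, and $k=K+\lceil n/w\rceil$. Suppose a $(w,\alpha)$-valid detector stores $m$ source examples and has delay at most $n$ on $(\mathcal A,K)$. Then there is a $(3n,L)$-learner with $L\le6n/k$ that uses at most $2m$ source examples and $10\alpha$-succeeds on $(S,\{Q\})$ for every $(S,Q)\in\mathcal A$.*

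Together, these results give the main theorem (see Appendix A.5).

**Theorem 4.5** (Optimal total delay). *Let $\mathcal A$ be any class of shifts. Let $T\le m\le T^{1/c}$, $1\le K\le n\le T^{1-c}$, $w\ge1$, and $k=K+\lceil n/w\rceil$.*

*(a) If $\mathcal A$ has an $(n,m,T^{-k})$-test, then some $(Cw,T^{-1/c})$-valid detector stores at most $Cm$ source examples and has delay at most $Cn$ on $(\mathcal A,K)$. The detector can be chosen independently of $K$ and $n$.*

*(b) Suppose $Kw\le T/2$, and some $(w,\alpha)$-valid detector stores $m$ source examples and has delay at most $n$ on $(\mathcal A,K)$. If $\alpha\le T^{-c}$, then $\mathcal A$ has a $(Cn,Cm,T^{-k})$-test. If $\alpha\le0.01$, then $\mathcal A$ has a $(Cn\log T,Cm,T^{-k})$-test.*

The proof of (b) uses one fixed schedule of shifts, with or without the most recent shifted block. It therefore applies even to a detector that knows this schedule and must only decide whether that block is shifted. For polynomially small $\alpha$, having no labels for the past costs only constant factors.

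## 5. Applications

### 5.1. Mean Shift

Let $\mathcal M(d,\epsilon)$ consist of all pairs of product distributions on $[-1,1]^d$ whose means are at Euclidean distance at least $\epsilon$. The following is proved in Appendix A.6.

**Theorem 5.1.** *Let $0<\epsilon\le1$, and define $D^*$ by (1). Assume*

$$T\le m\le T^{1/c},\qquad T^{-1/c}\le\alpha\le T^{-c},\qquad C\epsilon^{-2}\log T\le w\le \frac{T}{2K},\qquad D^*\le T^{1-c}.$$

*Among $(w,\alpha)$-valid detectors that store $m$ source examples, the optimal delay on $(\mathcal M(d,\epsilon),K)$ lies between $D^*/C$ and $CD^*$.*

*The upper bound is attained without knowing $K$ or $\epsilon$. It also holds for gradual shifts, where on $I$ each $P_t$ is a product distribution on $[-1,1]^d$ with mean $\mu+p_t\theta$. Here $\mu$ is the source mean, $\|\theta\|=\epsilon$, and the $p_t\ge1$ are arbitrary.*

Suppose that $K\le d/\log T$ and that $w$ is large enough for the last term of (1) to be negligible. Then the average delay per occurrence is of order $\sqrt{d\log T/K}/\epsilon^2$. This is $\sqrt K$ times shorter than the delay for an isolated occurrence. At the other extreme, for $K=1$, the product of the delay and the recovery time is at least of order $d\log T/\epsilon^4$.

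### 5.2. Discrete Distributions

Consider distributions on $s$ symbols at total variation distance at least $\epsilon$. Diakonikolas et al. (2021) give a test with both error probabilities at most $e^{-\lambda}$ that uses

$$n(\lambda)=O\!\left(\frac{s^{2/3}\lambda^{1/3}}{\epsilon^{4/3}}+\frac{\sqrt{s\lambda}+\lambda}{\epsilon^2}\right)$$

examples from each distribution. Put $n=n(2K\log T)$, and suppose $n\le T^{1-c}$. Theorem 4.5(a) gives total delay $O(n)$ with recovery time $O(n/K)$ and $O(T)$ stored examples. When the first term dominates, this bound grows as $K^{1/3}$.

### 5.3. Polynomial-Time Detectors

We use the following standard hypothesis (see Feldman et al., 2017, for evidence).

**Bipartite planted clique hypothesis.** Fix $\gamma\in(0,1/2)$ and let $K=\lfloor N^{1/2-\gamma}\rfloor$. Consider a uniform $N\times N$ sign matrix, and the same matrix with a uniformly chosen $K\times K$ submatrix set to $+1$. No randomized polynomial-time algorithm accepts the second with probability at least $0.7$ and the first with probability at most $0.2$, for all large $N$.

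**Theorem 5.2.** *Assume this hypothesis, and fix $\gamma\in(0,1/6)$. Let*

$$d=N,\quad T=m=N^2,\quad K=\lfloor N^{1/2-\gamma}\rfloor,\quad \nu=1/\lceil16\sqrt{N\log N}\rceil,\quad \epsilon^2=K\nu^2.$$

*For any choice of $w$, no polynomial-time $(w,1/(10T))$-valid detector has delay below*

$$KN\asymp\frac{K\,d^{1/2-\gamma}}{\epsilon^2\log d}$$

*on $(\mathcal M(d,\epsilon),K)$ for all large $N$. Without a time limit, delay $O(\sqrt{Kd\log T}/\epsilon^2)$ is achievable with $w=N$.*

The ratio between these delays is of order $N^{1/4-3\gamma/2}/\log^{3/2}N$. Its exponent approaches that of $\sqrt K$ as $\gamma\to0$. The proof is in Appendix A.7.

## 6. Conclusion

When shifts are rare and the source set is large, the total delay for a recurring shift is determined by the sample complexity of one high-confidence two-sample test. Classifiers that are scored before they learn attain this delay without being told which past steps were shifted. The characterization also gives the price of fast recovery. Two questions remain open: closing the logarithmic gap at constant false positive rates, and finding the optimal polynomial-time delay for all parameters.

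## A. Proofs

### A.1. Proof of Lemma 4.1

**Amplification.** Run the test on $R$ independent samples, and reject if at least half of the runs reject. Here $R=R(c)\ge2$ is a large constant chosen below. The new test has power at least $0.99$ and level

$$\delta\le2^RT^{-kR/2}\le T^{-kR/4}.$$

For the rest of this proof, $n$ and $m$ denote its sample sizes, so $k\le n$ and $n/m\le T^{-c}$. Let $\varphi$ be its rejection probability, averaged over the orderings of each sample. Set

$$L=\lceil n/k\rceil,\quad M=m+n,\quad q=\frac L{m+L},\quad Y=\frac c2\log T,\quad \gamma=\frac Y{\log M},\quad H=10^4\log T.$$

Then $L\le2n/k$. For large $T$, we also have $n<T$, $M+1\le T^{2/c}$, $c^2/4\le\gamma\le1$, $Y\ge2$, and $qe^Y\le1/(4Y)$.

**The learner.** The learner receives a source sample $Z$ of size $m$ and training examples $x_1,\dots,x_{n-L}$. To classify a block $W$, it pools these with $W$ into a collection $V$ of $M$ examples. We treat examples as distinct even if their values agree.

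For an $n$-subset $A\subseteq V$, write $\varphi(A)$ for the test with target sample $A$ and source sample $V\setminus A$. For $|J|\le n$, let $\Psi(J)$ be the average of $\varphi(A)$ over $n$-subsets $A\supseteq J$. Write $J_j=\{x_1,\dots,x_j\}$. For $1\le j\le n-L$ and $x\in V\setminus J_{j-1}$, define

$$r_j(x)=\frac{\Psi(J_{j-1}\cup\{x\})}{\Psi(J_{j-1})},\qquad y_j(x)=\gamma\log\frac{1+r_j(x)}2,\qquad u_j(x)=\frac{1+e^{y_j(x)}}2,$$

with $r_j=1$ if the denominator vanishes. The average of $r_j$ over $V\setminus J_{j-1}$ is $1$. Hence $r_j\le M$ and $-1\le y_j\le Y$.

Let $U=Z\cup W$. For an $L$-subset $W'\subseteq U$, put

$$F_0(W')=\varphi(J_{n-L}\cup W'),\qquad F_j(W')=\prod_{x\in W'}u_j(x)\quad(1\le j\le n-L).$$

Let $E_j$ be $F_j(W)$ divided by the average of $F_j$ over all $L$-subsets of $U$, with $0/0=0$. The learner returns $G=\{W:\max_jE_j\ge T^2\}$.

**Clean blocks.** Suppose $W\sim S^L$. Given the training examples and the unordered collection $U$, the functions $F_j$ are fixed and $W$ is a uniform $L$-subset of $U$. Thus $\mathbb E E_j\le1$, and $\mathbb E\,S^L(G)\le(n+1)/T^2\le1/T$. By Markov's inequality,

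$$\mathbb P[S^L(G)>10/T]\le0.1.\tag{2}$$

**Shifted blocks.** Suppose $W\sim Q^L$, and let $X=J_{n-L}\cup W$. The power bound gives $\varphi(X)\ge1/2$ with probability at least $0.98$.

Next, draw $M$ i.i.d. examples from the mixture $(mS+nQ)/M$. Exactly $n$ come from the $Q$ component with probability at least $1/(M+1)$, since $n$ is the binomial mode. Given this event, the examples have the law of $V$ in random order. The test has level $\delta$ under the mixture, so $\mathbb E\Psi(\emptyset)\le(M+1)\delta$. With probability at least $0.97$, therefore,

$$\varphi(X)\ge\tfrac12\quad\text{and}\quad\Psi(\emptyset)\le100(M+1)\delta.\tag{3}$$

Condition on $Z$ and the unordered collection $X$, with (3) holding. The order of $X$ remains uniform. Let $h_j$ be the average of $y_j+y_j^2/(16Y)$ over $X\setminus J_{j-1}$. Let $\tau$ be the first $j\le n-L$ with $h_j\ge H/L$, or $\infty$ if there is none. Both $h_j$ and the event $\{\tau=j\}$ are determined by $x_1,\dots,x_{j-1}$.

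*Claim 1: $\mathbb P[\tau=\infty,\ E_0<T^2]\le0.01$.*

We have $E_0=\varphi(X)/\Psi(J_{n-L})$. If $E_0<T^2$, then $\Psi(J_{n-L})>1/(2T^2)$. Using $(1+r)/2\ge\sqrt r$, telescoping, and (3),

$$\sum_{j\le n-L}y_j(x_j)\ge\frac\gamma2\log\frac{\Psi(J_{n-L})}{\Psi(\emptyset)}\ge\frac{c^2}8\Big(\frac{kR}4-3-\frac2c\Big)\log T\ge kH+80Y,$$

where we choose $R$ large enough for the last inequality. If also $\tau=\infty$, then $\sum_jh_j\le nH/L\le kH$. Hence $\sum_j(y_j(x_j)-h_j)\ge80Y$.

Put $\beta=1/(16Y)$. Since $e^z\le1+z+z^2$ for $z\le1$,

$$\mathbb E\big[e^{\beta y_j(x_j)}\mid x_1,\dots,x_{j-1}\big]\le1+\beta h_j\le e^{\beta h_j}.$$

Thus $\mathbb E\exp\{\beta\sum_j(y_j(x_j)-h_j)\}\le1$. Markov's inequality bounds the probability in the claim by $e^{-5}<0.01$.

*Claim 2: given $x_1,\dots,x_{j-1}$ with $\tau=j$, we have $E_j\ge T^2$ with probability at least $0.99$.*

We drop the subscript $j$ from $y$ and $u$. By Jensen's inequality, the average of $e^y$ over $V\setminus J_{j-1}$ is at most $1$. Since $e^y\ge1+y+y^2/4$ for $y\ge-1$, its average over $X\setminus J_{j-1}$ is at least $1+h_j\ge1$. So the average of $e^y$ over $Z$ is at most $1$, and the same holds for $u$.

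By Maclaurin's inequality, the average of $F_j$ is at most

$$\Big(\frac1{m+L}\sum_{x\in U}u(x)\Big)^L\le\exp\Big\{q\sum_{x\in W}(u(x)-1)\Big\}.$$

Integrating $\tanh z\ge z/(1+z)$ gives $\log\cosh z\ge z^2/(2+2|z|)$. Together with Taylor's theorem, this yields

$$\log u=\frac y2+\log\cosh\frac y2\ge\frac y2+\frac{y^2}{8Y},\qquad q(u-1)\le\frac{qy}2+\frac{qe^Yy^2}4\le\frac{qy}2+\frac{y^2}{16Y}.$$

Writing $v=y+y^2/(8Y)$, we conclude that

$$\log E_j\ge\sum_{x\in W}\big[\log u(x)-q(u(x)-1)\big]\ge\frac{1-q}2\sum_{x\in W}v(x).\tag{4}$$

Let bars denote averages over $X\setminus J_{j-1}$. Then $\bar v=h_j+\overline{y^2}/(16Y)$, so $L\bar v\ge H$ and $\overline{y^2}\le16Y\bar v$. Since $|v|\le9|y|/8$, we have $\overline{v^2}\le21Y\bar v$.

The block $W$ is a uniform $L$-subset of $X\setminus J_{j-1}$. The sum in (4) therefore has mean $L\bar v$ and variance at most $21YL\bar v$. By Chebyshev's inequality, it is at least $H/2$ except with probability $84Y/H<0.01$. In that case, $\log E_j\ge H/8\ge2\log T$, which proves the claim.

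Combining (3) with the two claims gives $\mathbb E\,Q^L(G)\ge0.95$, so $\mathbb P[Q^L(G)<1/2]\le0.1$. Together with (2), the learner succeeds with probability at least $0.8$. □

### A.2. Proof of Theorem 4.2

**Calibration.** Each $G_e$ is independent of $Z_0$. Let $\mathcal E$ be the event that, for all learners, every expert with $S^L(G_e)\le\eta$ is admitted and no expert with $S^L(G_e)>4\eta$ is admitted. By Chernoff bounds, a given expert violates this with probability at most $e^{-\eta B/3}$.

Since $B\ge T/(28L)$ and $\kappa L\le2T^{1-c}$, we have $\eta B\ge\kappa T^{c/2}/56$. Each learner has at most $12T^\kappa$ experts. Hence, for large $T$,

$$\mathbb P[\mathcal E^c]\le12\,T^{1/c}\max_{\kappa\ge1}\big(Te^{-T^{c/2}/168}\big)^\kappa\le\tfrac12T^{-1/c}.\tag{5}$$

**Total weight.** For each learner, the total weight starts at most $1$. An update adds less than $T\cdot T^{-2}$, and there are at most $T$ updates. So the total weight never exceeds $2$.

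**Clean windows.** Fix a learner and a window whose steps are all clean. Condition on the stored set, the seeds, and all examples before the window. This fixes the weights and the classifiers in use.

Let $\Phi'$ be the weight of the firing experts that satisfy $S^L(G_e)\le4\eta$. Each such expert fires with probability at most $2^a(4\eta)^b$. Thus

$$\mathbb P[\Phi'\ge T^{-2}]\le2^{a+1}(4\eta)^bT^2.$$

On $\mathcal E$, we have $\Phi=\Phi'$. We take a union bound over at most $T^{1+1/c}$ pairs of a learner and a window. Since $bc/2\ge4+2/c$, the sum is at most $\frac12T^{-1/c}$ for large $T$. With (5), no clean window triggers, with probability at least $1-T^{-1/c}$.

Finally, an alarm at step $t$ comes from a window contained in the last $2aL\le w$ steps. □

### A.3. Proof of Theorem 4.3

Consider the copy of Algorithm 1 for the given learner, and let $\ell=aL$. Call a window *inner* if it is contained in $I$. For all but at most $2K\ell$ steps of $I$, the most recently completed window is inner. Each window determines the alarm for at most $\ell$ steps. It therefore suffices to show that at most $19\kappa$ inner windows trigger with probability below $0.8$.

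Divide the first $12\kappa$ inner windows into twelve consecutive groups of $\kappa$. If there are fewer, we are done. For $i=1,\dots,12$, let $A_i$ be the first $\kappa$ blocks in group $i$. The experts $(i,A_i)$ use independent data and seeds, and each succeeds with probability at least $1/4$.

Let $\Gamma$ be the event that one of them succeeds and is admitted, and let $e^*$ be the first such expert. By (5),

$$\mathbb P[\Gamma^c]\le(3/4)^{12}+\mathbb P[\mathcal E^c]\le0.04.$$

Both $\Gamma$ and $e^*$ are independent of later windows. On $\Gamma$, the blocks of a later inner window lie in $G_{e^*}$ independently, each with probability at least $1/2$. By Hoeffding's inequality, $e^*$ fails to fire with probability at most $e^{-b/2}\le0.01$.

For a later inner window $j$, let $p_j$ be the probability that $\Gamma$ holds, $e^*$ fires, and the window does not trigger. Whenever this happens, the weight of $e^*$ is below $T^{-2}$ and is multiplied by $T$. The weight starts above $T^{-\kappa-1}$ and never decreases, so this happens at most $\kappa$ times. Hence $\sum_jp_j\le\kappa$.

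If window $j$ triggers with probability below $0.8$, then $p_j>0.2-0.04-0.01=0.15$. There are at most $7\kappa$ such windows. Since $\kappa L\le n+L$,

$$\mathrm{delay}(I)\le(2K+19\kappa)aL\le C(n+KL).\qquad\square$$

### A.4. Proof of Lemma 4.4

We fix a schedule of shifts and choose a random step $t$. There are two cases.

*Case $n\le Kw$.* Let $L=\lceil2n/K\rceil\le3n/K$. The schedule consists of $K$ repetitions of $w$ clean steps followed by $L$ steps from $Q$. It fits in the horizon because $K(w+L)\le T/2+3n\le T$. Choose $t$ uniformly among its $KL\ge2n$ shifted steps. The *current block* runs from the start of that occurrence to $t$. Here $k\le2K$, so $kL\le6n$.

*Case $n>Kw$.* Let $L=w$. The schedule starts with $2n+w\le3n$ steps from $Q$. Choose $t$ uniformly among the last $2n$ of them. The current block consists of the $w$ steps ending at $t$. Here $k\le3n/w$, so $kL\le3n$.

In either case, the learner simulates the detector up to the start of the current block. It uses source examples for the stored set and the clean steps, and target examples for the shifted steps. This takes at most $m+T\le2m$ source examples and $3n$ target examples. It fixes all of the detector's coins. It returns the set $G$ of blocks $W\in\mathcal X^L$ for which $f_t=1$ when the current block is filled with the initial entries of $W$.

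At most $n$ shifted steps have detection probability below $0.8$. So, with probability at least $1/2$, the chosen step satisfies $\mathbb E[Q^L(G)\mid t]\ge0.8$. For such a step, $Q^L(G)\ge1/2$ with probability at least $0.6$.

If the current block is filled from $S$, then the last $w$ steps are clean. Validity gives $\mathbb E[S^L(G)\mid t]\le\alpha$, so $S^L(G)>10\alpha$ with probability at most $0.1$. The learner succeeds with probability at least $\frac12(0.6-0.1)=\frac14$. □

### A.5. Proof of Theorem 4.5

**Part (a).** Lemma 4.1 gives a $(C_1n,L)$-learner with

$$L\le C_1n/k\le C_1\min\{w,\,n/K\}.$$

Apply Theorems 4.2 and 4.3 with $c/2$ in place of $c$, recovery time $2aC_1w$, and $O(m)$ stored examples. For large $T$, we have $C_1n\le T^{1-c/2}$ and $10/T\le T^{-c/4}$, as these theorems require. The delay is $O(n+KL)=O(n)$.

To remove the dependence on $K$ and $n$, include one learner for each pair $(n,k)$ in the range of Lemma 4.1 for which a test exists. This library has at most $2T^2$ members.

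**Part (b).** Run the learner of Lemma 4.4 twelve times independently, obtaining $G_1,\dots,G_{12}$. Then form $g$ groups, each with one fresh target block and $h-1$ fresh source blocks. A group is a *hit* for $G_i$ if its target block is its only block in $G_i$. Reject if some $G_i$ has at least $0.35g$ hits.

Given $G_i$, the hits are independent. If the two distributions are equal, the hit probability is $p(1-p)^{h-1}$ for some $p$. This is at most $1/h$, and at most $1/4$ when $h=2$. We choose the parameters as follows.

- If $\alpha\le T^{-c}$, take $h=\lceil T^{c/2}\rceil$ and $g=\lceil100/c\rceil k$. For large $T$, the level is at most $12\cdot2^gh^{-0.35g}\le T^{-k}$.
- If $\alpha\le0.01$, take $h=2$ and $g=\lceil100k\log T\rceil$. By Hoeffding's inequality, the level is at most $12e^{-0.02g}\le T^{-k}$.

Under an alternative in $\mathcal A$, some run succeeds with probability at least $1-(3/4)^{12}$. For that run, the hit probability is at least $\frac12(1-10\alpha(h-1))\ge0.45$ in both cases. The power is therefore at least $1-(3/4)^{12}-e^{-0.02g}\ge0.8$.

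The test uses at most $36n+gL$ target examples and $24m+ghL$ source examples. Since $kL\le6n$ and $n\le T^{1-c}$, these numbers satisfy the stated bounds. □

### A.6. Proof of Theorem 5.1

**Upper bound.** We treat the gradual case, which includes a fixed shift. For $L\le n$, define a learner as follows. Let $v$ be the mean of $n$ target examples minus the mean of $n$ source examples. Let $\hat\mu$ be the mean of $n$ further source examples. Writing $\bar W$ for the mean of a block, return

$$G=\Big\{W:\langle v,\bar W-\hat\mu\rangle>\|v\|\,\frac{\sqrt{2\log T}+5}{\sqrt L}\Big\}.$$

Write $v=\bar p\theta+\xi$, where $\bar p\ge1$. The vector $\xi$ has independent centered coordinates of variance at most $2/n$. Suppose $n\epsilon^2\ge200$. By the Chebyshev and Markov inequalities, with probability at least $22/25$,

$$|\langle\xi,\theta\rangle|\le\frac{\epsilon^2}2,\qquad\|\xi\|\le5\sqrt{\frac{2d}n},\qquad|\langle v,\hat\mu-\mu\rangle|\le\frac{5\|v\|}{\sqrt L}.$$

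On this event, Hoeffding's inequality gives $S^L(G)\le1/T$. Moreover,

$$\frac{\langle v,\theta\rangle}{\|v\|}\ge\Delta:=\frac{\epsilon^2}{2\epsilon+10\sqrt{2d/n}}.$$

For any shifted block, $\langle v,\bar W-\mu\rangle/\|v\|$ has mean at least $\Delta$ and variance at most $1/L$. The block thus lies in $G$ with probability at least $3/4$ if $\Delta\sqrt L\ge\sqrt{2\log T}+12$. For an absolute constant $C_0$, this holds when

$$L=\Big\lceil C_0\Big(\frac1{\epsilon^2}+\frac d{n\epsilon^4}\Big)\log T\Big\rceil.$$

Take $n=\lceil C_1D^*\rceil$. By (1),

$$\frac{\log T}{\epsilon^2}\le\frac n{C_1K},\qquad\frac{d\log T}{n\epsilon^4}\le\min\Big\{\frac w{C_1},\frac n{C_1^2K}\Big\}.$$

Choose $C_1$, and the constant in the assumed lower bound on $w$, large enough. Then $n\epsilon^2\ge200$, $KL\le n$, and $2aL\le w$. Apply Theorems 4.2 and 4.3 with $c/2$ in place of $c$, using the library of these learners for all $L\le n\le T^{1-c/2}$. This library does not depend on $K$ or $\epsilon$, and the delay is $O(D^*)$.

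**Lower bound.** We use the standard second moment method (Ingster & Suslina, 2003). Let $S$ be uniform on $\{\pm1\}^d$. For a uniform sign vector $\sigma$, let $Q_\sigma$ be the product distribution on $\{\pm1\}^d$ with mean $\epsilon\sigma/\sqrt d$. Let $\Lambda_j$ be the likelihood ratio of $\mathbb E_\sigma Q_\sigma^j$ to $S^j$. With $\sigma'$ an independent copy of $\sigma$,

$$\mathbb E_S\Lambda_j^2=\mathbb E\prod_{i=1}^d\Big(1+\frac{\epsilon^2\sigma_i\sigma_i'}d\Big)^j\le\cosh^d\Big(\frac{j\epsilon^2}d\Big)\le\exp\Big(\min\Big\{j\epsilon^2,\frac{j^2\epsilon^4}{2d}\Big\}\Big).\tag{6}$$

The source sample has the same law under both hypotheses. By Cauchy–Schwarz, a level-$\delta$ test on $j$ target examples has average power at most $(\delta\,\mathbb E_S\Lambda_j^2)^{1/2}$.

Suppose a valid detector has delay $D$, and let $n=\max\{D,K\}$. If $n>T^{1-c}$, then $D>D^*$, because $K\le D^*\le T^{1-c}$. Otherwise, Theorem 4.5(b) and (6) give

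$$\Big(K+\frac nw\Big)\log T\le C\min\Big\{n\epsilon^2,\frac{n^2\epsilon^4}d\Big\}.$$

So $n$ is at least a constant multiple of each term of (1). In particular, $n>K$ for large $T$. Hence $D=n\ge D^*/C$. □

### A.7. Proof of Theorem 5.2

Let $U$ be uniform on $\{\pm1\}^N$, and let $P$ be the law of $N$ independent signs with mean $\nu$. Let $P'$ be $P$ conditioned on the sum being at most $1/(2\nu)$. Since $N\nu\le1/(4\nu)$, Hoeffding's inequality bounds the excluded probability by

$$\exp\{-1/(32N\nu^2)\}\le N^{-8}.$$

On the remaining event, $dP/dU\le e^{1/2}$. Hence $P'\le2U$, and $2U-P'$ is a probability distribution. Both distributions have rational probabilities that depend only on the sum. They can be sampled in polynomial time up to total variation error $N^{-8}$.

Given an $N\times N$ sign matrix, replace each entry independently by a vector of $N$ signs. Draw it from $P'$ if the entry is $+1$, and from $2U-P'$ otherwise. The vector for entry $(i,j)$ supplies coordinate $j$ at steps $(i-1)N+1,\dots,iN$. Draw the stored source set uniformly. Run the detector, and accept if it ever raises an alarm.

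A uniform entry produces a vector with law $U$. So a uniform matrix produces a clean stream, and we accept with probability at most $T/(10T)+o(1)\le0.2$.

Now fix the location of a planted submatrix. Up to total variation error $o(1)$, the stream equals a fixed product distribution $Q$ on $K$ intervals of length $N$, and is clean elsewhere. The mean of $Q$ is $\nu$ on the $K$ planted columns and zero on the rest, so its norm is $\epsilon$. If the delay is below $KN$, some step has detection probability at least $0.8$. We then accept with probability at least $0.8-o(1)$, contradicting the hypothesis.

For the last assertion, apply Theorem 5.1 with $c=1/4$ and $w=N$. Since $\epsilon^2\asymp K/(N\log N)$, the three terms of (1) are of orders

$$N\log^2N,\qquad N^{3/2}K^{-1/2}\log^{3/2}N,\qquad N^2K^{-2}\log^3N.$$

The second dominates because $\gamma<1/6$, and it is at most $T^{3/4}$ for large $N$. Finally, $\epsilon^{-2}\log T=o(N)$ and $KN=o(T)$, so the conditions on $w$ hold. □

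## B. Additional Discussion

### B.1. Detectors That Forget

Suppose a $(w,T^{-c})$-valid detector uses only the stored set and its last $w$ examples. Let $L=\lfloor\sqrt{cd\log T}/\epsilon^2\rfloor$, and assume $K(w+L)\le T$. Consider $K$ repetitions of $w$ clean steps followed by $L$ steps from $Q_\sigma$.

At each shifted step, the alarm is a level-$T^{-c}$ test on at most $L$ shifted examples. By (6), its power averaged over $\sigma$ is at most $T^{-c/4}$. Markov's inequality shows that some $\sigma$ has delay at least $KL/2$. The improvement in Theorem 5.1 therefore requires retaining information beyond the window.

### B.2. Long Occurrences

Restrict Algorithm 1 to experts whose training blocks are consecutive. There are then at most $12T$ experts per learner, and Theorem 4.2 is unaffected. The proof of Theorem 4.3 applies to the part of $I$ beginning with its first interval of length at least $(12\kappa+2)aL$, since that interval contains all twelve training sets.

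For $K=1$, this gives the full guarantee, because a shorter interval already satisfies the delay bound. With the linear learners of Appendix A.6, the optimal tradeoff between onset and recovery for a single mean shift is therefore attained in polynomial time.
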